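# A sharp safeguard threshold for the multivariate spectral gradient method without line search, with application to the horizontal linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multivariate spectral gradient method gives each coordinate its own secant quotient, kept in a safeguard interval $[\ell_i,u_i]$. We ask when it converges without line search or projection. We consider $F(z)=Dz+C(z)$, where $D$ is diagonal with entries $d_i\in[\ell_i,u_i]$ and $C_i$ has Lipschitz constant $c_i<d_i$ in the maximum norm. This includes modulus equations of diagonally dominant horizontal linear complementarity problems. We prove global R-linear convergence when each $\ell_i$ exceeds the harmonic mean of $c_i$ and $d_i$, provided that large quotients are truncated or $u_i$ is large enough. The threshold is sharp for piecewise linear $C$ and large $u_i$. When quotients are clipped to the interval, the iteration bound is polylogarithmic in $\max_i u_i/\ell_i$. For this rule we also treat the Euclidean norm and the other $p$-norms, with a threshold optimal within a factor of two. Finally, with a small lower safeguard, the method can diverge on strictly convex quadratics in three variables whose Hessians are arbitrarily close to diagonal.

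**Keywords:** horizontal linear complementarity problem; modulus equation; multivariate spectral gradient method; Wegstein's method; global convergence

**Mathematics Subject Classification:** 65H10, 65K05, 90C33

## 1. Introduction

For $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for vectors $x,y$ with

$$Ax-By=q,\qquad x\ge0,\quad y\ge 0,\qquad \langle x,y\rangle=0. \tag{1.1}$$

Complementarity problems arise throughout engineering and economics [1]. The modulus substitution turns (1.1) into a piecewise linear equation $F(z)=0$. Mezzadri and Galligani [2] solved this equation by matrix splitting. Wang and Xia [3] recently gave a proximal method without line search for monotone absolute value equations.

Spectral methods need only values of $F$. Barzilai and Borwein [4] introduced the scalar spectral step. Raydan [5] proved that it converges on every strictly convex quadratic without line search, and Dai and Liao [6] showed that the convergence is R-linear. Recent results on its dynamics are due to Yang and Yuan [7] and Li et al. [8]. Burdakov et al. [9] showed that it can fail on strongly convex nonquadratic functions, and stabilized it.

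Han et al. [10] proposed the multivariate spectral gradient method, which uses one secant quotient per coordinate. It amounts to a coordinatewise use of Wegstein's method [11]. They proved termination in two steps for diagonal quadratics, and global convergence with a nonmonotone line search. G. Yu et al. [12] combined the step with a hyperplane projection for monotone equations, and Z. Yu et al. [13] applied it to absolute value equations. Lin et al. [14] carried this approach to the HLCP. They made all entries of the spectral vector equal, although the coordinatewise method used the fewest iterations in their comparison [14, Table 4].

The global convergence results in [10, 12–14] rest on the line search or the projection. They do not say what the coordinatewise quotients contribute once the variables are coupled. This leads to our question: *when does the multivariate spectral iteration converge by itself, and how must its safeguards be chosen?*

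Suppose that equation $i$ has diagonal slope $d_i$ and coupling strength $c_i<d_i$. If the quotients are treated as arbitrary numbers in $[\ell_i,u_i]$, the classical relaxation bound of Chazan and Miranker [15] requires

$$\ell_i>\frac{c_i+d_i}{2}.$$

We know of no better guarantee for the iteration without line search on coupled systems. Together with $\ell_i\le d_i$, this bound requires knowing $d_i$ within a factor of two. We show that the secant rule replaces the arithmetic mean by the harmonic mean:

$$\ell_i>\frac{2c_id_i}{c_i+d_i}.$$

The right side is less than $2c_i$, however large $d_i$ is. For safeguard intervals containing $d_i$, our results are as follows.

- The harmonic mean condition gives global R-linear convergence, however small or negative quotients are replaced within the interval. Large quotients must be truncated unless $u_i$ is large enough (Theorem 4.1).
- No smaller threshold is valid for all piecewise linear couplings and all large $u_i$ (Theorem 5.1).
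- With clipped quotients, $\ell>2c$ suffices when the coupling has Lipschitz constant $c$ in any $p$-norm (Theorem 4.2). In both convergence theorems, clipping gives an iteration bound polylogarithmic in $u/\ell$.
- With a small lower safeguard, Raydan's theorem has no multivariate analogue, even near a diagonal Hessian (Theorem 5.2). For some strongly monotone linear equations, an open set of initial data leads to divergence (Theorem 5.3).

Section 2 sets up the equations, and Section 3 states the algorithm. Section 4 contains the convergence analysis. Section 5 gives the examples, and Section 6 concludes.

## 2. The equivalent equations

Put $x=|z|+z$ and $y=|z|-z$. Then (1.1) is equivalent to

$$(A+B)z+(A-B)|z|-q=0; \tag{2.1}$$

see [2] or [14, Theorem 2.1]. If $B-A$ is invertible, (2.1) becomes

$$Mz-|z|-(B-A)^{-1}q=0,\qquad M=(B-A)^{-1}(B+A). \tag{2.2}$$

The left side of (2.2) is monotone when $(B-A)^{-1}A$ is positive semidefinite [14, Theorem 2.2].

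We treat both equations as instances of

$$F(z):=Dz+C(z)=0,\qquad D=\operatorname{diag}(d_1,\dots,d_n),\quad d_i>0. \tag{2.3}$$

The algorithm evaluates only $F$ and does not use this splitting.

**Assumption 2.1.** *There are constants $0\le c_i<d_i$ such that $|C_i(z)-C_i(z')|\le c_i\|z-z'\|_\infty$ for all $z,z'$ and $i$.*

**Assumption 2.2.** *There are $p\in[1,\infty)$ and $0\le c<\min_i d_i$ such that $\|C(z)-C(z')\|_p\le c\|z-z'\|_p$ for all $z,z'$.*

Under either assumption, $-D^{-1}C$ is a contraction, so (2.3) has a unique solution $z^*$.

**Lemma 2.1.** *Equation (2.1) satisfies Assumption 2.1 with*

$$d_i=a_{ii}+b_{ii},\qquad c_i=|a_{ii}-b_{ii}|+2\sum_{j\ne i}\max\{|a_{ij}|,|b_{ij}|\}, \tag{2.4}$$

*provided that*

$$\min\{a_{ii},b_{ii}\}>\sum_{j\ne i}\max\{|a_{ij}|,|b_{ij}|\}\quad\text{for all } i. \tag{2.5}$$

*Equation (2.2) satisfies Assumption 2.2 with $c=1+\|M-D\|_p$ whenever this number is less than $\min_i d_i$.*

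*Proof.* The function $t\mapsto(a_{ij}+b_{ij})t+(a_{ij}-b_{ij})|t|$ has slopes $2a_{ij}$ and $2b_{ij}$. This gives (2.4), and (2.5) is the inequality $c_i<d_i$. The second statement holds because $z\mapsto|z|$ is nonexpansive in every $p$-norm. □

## 3. Algorithm

**Algorithm 3.1.** Multivariate spectral gradient method without line search

**Step 0:** Choose $z^0\in\mathbb R^n$, $\varepsilon\ge0$, safeguards $0<\ell_i\le u_i<\infty$, and $\lambda_i^0\in[\ell_i,u_i]$. Set $k:=0$.

**Step 1:** Let $g^k=F(z^k)$. If $\|g^k\|_2<\varepsilon$, stop.

**Step 2:** Set $s_i^k=-g_i^k/\lambda_i^k$ for each $i$, and $z^{k+1}=z^k+s^k$.

**Step 3:** For each $i$, compute

$$\nu_i^{k+1}=\frac{F_i(z^{k+1})-F_i(z^k)}{s_i^k},$$

with $\nu_i^{k+1}=0$ if $s_i^k=0$. If $\ell_i<\nu_i^{k+1}<u_i$, accept the quotient and set $\lambda_i^{k+1}=\nu_i^{k+1}$. Otherwise choose any $\lambda_i^{k+1}\in[\ell_i,u_i]$.

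**Step 4:** Replace $k$ by $k+1$ and go to Step 1.

**Remark 3.1.** The freedom in Step 3 covers the usual replacement by a constant or by a safeguarded scalar spectral quotient [10, 12]. The *clipping rule* takes $\lambda_i^{k+1}$ to be the point of $[\ell_i,u_i]$ nearest to $\nu_i^{k+1}$. In the analysis we take $\varepsilon=0$, so the sequence is infinite, and we write

$$Q=\max_i u_i/\ell_i.$$

The first lemma holds for every $F$. It concerns one coordinate, whose index we omit.

**Lemma 3.1.** *Let $k\ge1$.*

*(a) If $g^{k-1}g^k<0$, then $\nu^k>\ell$, and there is $\tau\in(0,1)$ such that*

$$g^k/\nu^k=\tau s^{k-1},\qquad \tau g^{k-1}+(1-\tau)g^k=0.$$

*(b) Under the clipping rule, if $g^{k-1}g^k>0$ and $\lambda^k>\ell$, then*

$$\lambda^k\le\nu^k<\lambda^{k-1},\qquad \lambda^k|g^k|\le\tfrac14\lambda^{k-1}|g^{k-1}|.$$

*Proof.* If $g^{k-1}\ne0$, Steps 2 and 3 give

$$\frac{\nu^k}{\lambda^{k-1}}+\frac{g^k}{g^{k-1}}=1. \tag{3.1}$$

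In case (a), this yields $\nu^k>\lambda^{k-1}\ge\ell$, and we take $\tau=g^k/(g^k-g^{k-1})$. In case (b), we have $\lambda^k=\min\{\nu^k,u\}$. Both terms in (3.1) are then positive, so each is less than $1$ and their product is at most $1/4$. □

## 4. Convergence analysis

### 4.1. The maximum norm

Let Assumption 2.1 hold, and suppose that

$$\frac{2c_id_i}{c_i+d_i}<\ell_i\le d_i\le u_i\quad\text{for all } i. \tag{4.1}$$

Put $\kappa_i=2d_i/\ell_i-1$ and $\theta=\max_i\kappa_ic_i/d_i$. Then $1\le\kappa_i<2Q$, and the first inequality in (4.1) says that $\theta<1$. Fix $\sigma\in(\theta,1)$. We impose the following condition on the upper safeguard; the clipping rule always satisfies it.

**(U)** For each $i$, either every quotient $\nu_i^k\ge u_i$ is replaced by $u_i$, or $u_i>d_i(\sigma+\theta)/(\sigma-\theta)$.

Write $w^k=z^k-z^*$. Fix a coordinate $i$, and omit its index from everything except $w_i^k$. With $r^k=-(C_i(z^k)-C_i(z^*))/d$, we have

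$$g^k=d(w_i^k-r^k),\qquad w_i^{k+1}=\Big(1-\frac d{\lambda^k}\Big)w_i^k+\frac d{\lambda^k}\,r^k. \tag{4.2}$$

Given $R>0$, set $\beta=\theta R/\kappa$ and $\gamma=\sigma R/\kappa$. If $\|w^k\|_\infty\le R$, then $|r^k|\le\beta<\gamma$.

The next lemma shows that a coordinate which leaves $[-\gamma,\gamma]$ comes back in one step. Errors caused by poor quotients therefore cannot compound.

**Lemma 4.1.** *Let Assumption 2.1, (4.1) and (U) hold.*

*(a) Suppose that $\|w^{k-1}\|_\infty\le R$ and $\|w^k\|_\infty\le R$. If $w_i^{k-1}\le\gamma<w_i^k$ or $w_i^{k}<-\gamma\le w_i^{k-1}$, then $|w_i^{k+1}|\le\beta$.*

*(b) If $|w_i^K|\le\gamma$ and $\|w^k\|_\infty\le R$ for $K\le k\le K'$, then $|w_i^k|\le\sigma R$ for $K\le k\le K'+1$.*

*Proof.* (a) By symmetry, consider the first case. Since $s^{k-1}>0$, we have $g^{k-1}<0$ and hence $w_i^{k-1}<r^{k-1}\le\beta$. Also $g^k>0$. Lemma 3.1(a) and (4.2) give $\nu^k>\ell$ and

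$$\tilde w:=w_i^k-g^k/\nu^k=\tau w_i^{k-1}+(1-\tau)w_i^k=\tau r^{k-1}+(1-\tau)r^k\in[-\beta,\beta].$$

If $\nu^k<u$, then $w_i^{k+1}=\tilde w$. Suppose that $\nu^k\ge u$. Since $s^{k-1}>\gamma-\beta$,

$$u\le\nu^k=d\Big(1-\frac{r^k-r^{k-1}}{s^{k-1}}\Big)\le d\Big(1+\frac{2\beta}{\gamma-\beta}\Big)=d\,\frac{\sigma+\theta}{\sigma-\theta}.$$

By (U), $\lambda^k=u\in[d,\nu^k]$. Thus $w_i^{k+1}$ lies between $\tilde w$ and $w_i^k-g^k/d=r^k$, which proves (a).

(b) No two consecutive terms among $w_i^K,\dots,w_i^{K'+1}$ lie outside $[-\gamma,\gamma]$, since the first such pair would contradict (a). A term inside the interval has modulus at most $\gamma\le\sigma R$. A term $w_i^{k+1}$ outside it follows a term inside it, so (4.2) gives

$$|w_i^{k+1}|\le\big(|1-d/\lambda^k|+d/\lambda^k\big)\gamma\le\kappa\gamma=\sigma R.\qquad\square$$

**Theorem 4.1.** *Let Assumption 2.1, (4.1) and (U) hold. Then every sequence generated by Algorithm 3.1 satisfies*

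$$\|z^k-z^*\|_\infty\le2Q\,\sigma^{\lfloor k/T\rfloor}\|z^0-z^*\|_\infty,\qquad T=1+\Big\lceil Q\ln\frac{2Q}{\sigma-\theta}\Big\rceil.$$

*Under the clipping rule, the same estimate holds with*

$$T=3+\Big\lceil\log_4\frac{Q}{\sigma-\theta}\Big\rceil.$$

*Proof.* We may assume $w^0\neq0$. First take $R=2Q\|w^0\|_\infty/\sigma$. Every coordinate then starts in its interval $[-\gamma,\gamma]$. Lemma 4.1(b) and induction on $K'$ give $\|w^k\|_\infty\le2Q\|w^0\|_\infty$ for all $k$.

Now let $R>0$ and $K$ be such that $\|w^k\|_\infty\le R$ for all $k\ge K$. It suffices to show that $\|w^k\|_\infty\le\sigma R$ for all $k\ge K+T$. By Lemma 4.1(b), we need only show that each coordinate visits $[-\gamma,\gamma]$ between times $K$ and $K+T$.

By symmetry, assume $w_i^K>\gamma$. If $j>K$ is the first index with $w_i^j\le\gamma$, then Lemma 4.1(a) shows that $w_i^j$ or $w_i^{j+1}$ lies in $[-\gamma,\gamma]$. It remains to exclude the case

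$$w_i^k>\gamma\qquad(K\le k\le K+T-1). \tag{4.3}$$

For these $k$, (4.2) gives $w_i^{k+1}-\beta\le(1-1/Q)(w_i^k-\beta)$. Hence

$$\frac{(\sigma-\theta)R}{2Q}<\gamma-\beta<w_i^{K+T-1}-\beta\le e^{-(T-1)/Q}R.$$

This contradicts the first choice of $T$.

For the clipping rule, put $t=T-2$. Under (4.3), we have $g^k>0$ and $\lambda^k>d$ for $K\le k\le K+t$, since $\lambda^k\le d$ would give $w_i^{k+1}\le r^k$. Lemma 3.1(b) yields

$$d^2(\gamma-\beta)<\lambda^{K+t}g^{K+t}\le4^{-t}\lambda^Kg^K\le4^{-t}\cdot2udR.$$

Since $\kappa<2d/\ell$, it follows that $4^t<4Q/(\sigma-\theta)$. This contradicts the second choice of $T$. □

### 4.2. The Euclidean norm and other $p$-norms

A coupling that is small in the Euclidean norm need not be small in the maximum norm. For this case we compare the total size of the steps with the total change of the coupling term.

We use the clipping rule with common safeguards $\ell\le d_i\le u$. Fix a coordinate $i$, omit its index, and put

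$$v^k=C_i(z^{k+1})-C_i(z^k),\qquad h^k=g^k+ds^k=(1-d/\lambda^k)g^k.$$

Then $g^{k+1}=h^k+v^k$, and $\nu^{k+1}=d+v^k/s^k$ when $s^k\ne0$.

Call $k\ge1$ a *crossing* if $g^{k-1}g^k<0$. The index $0$ is not a crossing. Call a crossing $k$ a *return* if $k-1$ is not a crossing. Define $\pi_k=|h^k|$ if $k$ is a crossing or $\lambda^k>d$, and $\pi_k=0$ otherwise.

**Lemma 4.2.** *Let $k\ge1$.*

*(a) If $k$ is a crossing, then $\pi_k\le|v^{k-1}|$. If $k$ is not a crossing and $\pi_k>0$, then $g^{k-1}g^k>0$, $\lambda^k>d$, and $\pi_k\le|g^k|\le\pi_{k-1}$.*

*(b) If $k$ is not a return, then $\ell|s^k|+\pi_k\le\pi_{k-1}+|v^{k-1}|$.*

*(c) If $k$ is a return, then $\ell|s^k|\le\max\{\ell|s^{k-1}|,\ |v^{k-1}|-\pi_k\}$.*

*Proof.* If $g^k=0$, then $s^k=\pi_k=0$ and there is nothing to prove. By symmetry, assume $g^k>0$.

(a) At a crossing, $\lambda^k=\min\{\nu^k,u\}$ lies between $d$ and $\nu^k$. By Lemma 3.1(a),

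$$\pi_k\le|1-d/\nu^k|\,g^k=\tau|\nu^k-d|\,|s^{k-1}|=\tau|v^{k-1}|.$$

In the other case, $\nu^k\ge\lambda^k>d$. Hence $s^{k-1}\ne0$, so $g^{k-1}>0$, $s^{k-1}<0$ and $v^{k-1}<0$. Lemma 3.1(b) gives $\lambda^{k-1}>d$. Therefore $\pi_k\le g^k\le h^{k-1}=\pi_{k-1}$.

(b) We first check that $h^{k-1}\le\pi_{k-1}$. This is immediate if $k-1$ is a crossing or $\lambda^{k-1}>d$. Otherwise $k$ is not a crossing either, so $g^{k-1}\ge0$ and $h^{k-1}\le0$. Consequently,

$$g^k\le\pi_{k-1}+v^{k-1}.$$

There are three cases.

- If $\lambda^k\ge d$, then $\ell|s^k|+\pi_k\le d|s^k|+h^k=g^k$.
- If $\lambda^k<d$ and $k$ is not a crossing, then $\pi_k=0$ and $\ell|s^k|\le g^k$.
- If $\lambda^k<d$ and $k$ is a crossing, then $\nu^k<d$ and $s^{k-1}>0$, so $v^{k-1}<0$. Thus $\ell|s^k|\le g^k\le\pi_{k-1}$, while $\pi_k\le|v^{k-1}|$ by (a).

(c) If $\lambda^k=\nu^k$, then $|s^k|=\tau|s^{k-1}|$. Otherwise $\lambda^k=u\ge d$, and

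$$d|s^k|+\pi_k=g^k=(d-\lambda^{k-1})s^{k-1}+v^{k-1}\le(d-\ell)|s^{k-1}|+|v^{k-1}|.$$

Multiplying by $\ell/d$ bounds $\ell|s^k|$ by a convex combination of the two numbers in (c). □

**Theorem 4.2.** *Let Assumption 2.2 hold, and use the clipping rule with common safeguards satisfying $2c<\ell\le d_i\le u$ for all $i$. Put*

$$\vartheta=\frac{2c}{\ell},\qquad T=2+\Big\lceil\log_4\frac{2Q}{1-\vartheta}\Big\rceil.$$

*Then $z^k\to z^*$ R-linearly, and*

$$\|F(z^k)\|_p\le\frac{4Q}{1-\vartheta}\Big(\frac{3+\vartheta}{4}\Big)^{\lfloor k/T\rfloor/p}\|F(z^0)\|_p.$$

*Proof.* For one coordinate, let $\Delta_k=\pi_{k-1}^p+|v^{k-1}|^p-\pi_k^p$. Let $a$ be the larger and $b$ the smaller of $\pi_{k-1}$ and $|v^{k-1}|$. Lemma 4.2(a) gives $\pi_k\le a$, so $\Delta_k\ge0$. If $k$ is not a return, part (b) gives

$$|\ell s^k|^p\le(a-\pi_k+b)^p\le2^{p-1}\big((a-\pi_k)^p+b^p\big)\le2^{p-1}\Delta_k.$$

If $k$ is a return, parts (a) and (c) give $|\ell s^k|^p\le|\ell s^{k-1}|^p+\Delta_k$. Two returns are never consecutive, so for $0\le K<N$,

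$$\sum_{k=K+1}^N|\ell s^k|^p\le|\ell s^K|^p+2^p\sum_{k=K+1}^N\Delta_k\le|\ell s^K|^p+2^p\pi_K^p+2^p\sum_{k=K}^{N-1}|v^k|^p. \tag{4.4}$$

Inside norms, $s^k$, $v^k$ and $\pi_k$ now denote the vectors of all coordinates. Set

$$S_K=\sum_{k\ge K}\|\ell s^k\|_p^p,\qquad U_K=2^p\|\pi_K\|_p^p.$$

Assumption 2.2 gives $2^p\|v^k\|_p^p\le\vartheta\|\ell s^k\|_p^p$. Summing (4.4) over the coordinates shows that $S_K$ is finite and that

$$2S_{K+1}\le(1+\vartheta)S_K+U_K. \tag{4.5}$$

Next we bound $U_k$ for $k\ge K+T-1$. Put $\eta=(1-\vartheta)/2$ and consider one coordinate. If it has a crossing in $(K,k]$, let $j$ be the last one. Lemma 4.2(a) gives $\pi_k\le\pi_j\le|v^{j-1}|$. If it has none and $\pi_k>0$, then Lemmas 4.2(a) and 3.1(b) apply at every index in $(K,k]$. Hence

$$\ell\pi_k\le\lambda^k|g^k|\le4^{-(k-K-1)}\lambda^{K+1}|g^{K+1}|\le4^{2-T}u\,\pi_K\le\ell\eta\,\pi_K.$$

Summing $p$th powers over the coordinates gives

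$$U_k\le\vartheta(S_K-S_k)+\eta U_K\qquad(k\ge K+T-1). \tag{4.6}$$

Let $E_K=\max\{S_K,U_K\}$. By (4.5) and (4.6),

$$2S_{K+T}\le S_{K+T-1}+\vartheta S_K+\eta U_K\le(1+\vartheta+\eta)E_K,\qquad U_{K+T}\le(\vartheta+\eta)E_K.$$

Thus $E_{K+T}\le\frac{3+\vartheta}4E_K$.

Finally, $U_0\le2^p\|g^0\|_p^p$, and (4.5) gives

$$(1-\vartheta)S_0\le2\|\ell s^0\|_p^p+U_0\le4^p\|g^0\|_p^p.$$

The stated estimate follows from $\|g^k\|_p\le Q\,S_k^{1/p}$. The iterates converge because $(\ell-c)\|z^k-z^*\|_p\le\|g^k\|_p$. □

Combining these theorems with Lemma 2.1 gives the following result for the HLCP.

**Corollary 4.1.** *Use the clipping rule, and put $x^k=|z^k|+z^k$ and $y^k=|z^k|-z^k$. From every starting point, $(x^k,y^k)$ converges R-linearly to the unique solution of (1.1) in each of the following cases.*

*(a) Condition (2.5) holds, and Algorithm 3.1 is applied to (2.1) with safeguards satisfying (4.1) for the constants (2.4).*

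*(b) The matrix $B-A$ is invertible, and Algorithm 3.1 is applied to (2.2) with $2(1+\|M-D\|_2)<\ell\le d_i\le u$ for some diagonal matrix $D$ and all $i$.*

Case (a) needs neither a matrix inversion nor monotonicity. Condition (2.5) holds, for instance, in Examples 5.1, 5.3 and 5.4 of [14], with the parameters used there.

**Remark 4.1.** Let $Q\ge2$. For fixed $\theta$, or for fixed $\vartheta$ and $p$, the clipping rule reduces the error by a factor $\epsilon\in(0,1)$ in $O(\log Q\cdot\log(Q/\epsilon))$ evaluations of $F$, independently of $n$.

Scalar spectral methods, including the projection method of [14], have no such bound. When $C$ is constant, their error after $k$ evaluations is $P(D)(z^0-z^*)$, where $P$ is a polynomial of degree at most $k$ with $P(0)=1$. Take the $d_i$ to be the $k+1$ Chebyshev extreme points of $[\ell,u]$, and take $z^0-z^*=(1,\dots,1)^T$. The classical Chebyshev bound shows that the maximum-norm error is at least $\big((\sqrt Q-1)/(\sqrt Q+1)\big)^k$. These methods therefore need $\Omega(\sqrt Q\log(1/\epsilon))$ evaluations in the worst case.

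## 5. Examples and sharpness results

### 5.1. Sharpness of the thresholds

We first show that the harmonic mean in (4.1) cannot be lowered.

**Theorem 5.1.** *Let $0<c<d$ and $0<\ell<2cd/(c+d)$. There are a dimension $n$ and a piecewise linear map $C$, Lipschitz with constant $c$ in the maximum norm, with the following property. For all sufficiently large $u$, Algorithm 3.1 with the clipping rule on $[\ell,u]$ has a nonconstant periodic orbit for $F(z)=dz+C(z)$.*

*Proof.* Scale so that $d=1$. Then $\ell<1$, and $\kappa=2/\ell-1$ satisfies $c\kappa>1$. Choose $\eta\in(0,1)$ with

$$\rho:=\frac{c(\kappa-\eta)}{1+\eta}>1.$$

(1) *A scalar pulse.* Run the clipped iteration, with no upper safeguard, on a scalar $w^k$ with residual $g^k=w^k+b^k$. The inputs $b^k$ are prescribed. Call the state $w^k=b^k=0$ *rest*. Whenever $g^k=0$, we have $w^{k+1}=w^k$ and $\lambda^{k+1}=\ell$.

Fix $m\ge1$ and a small $\delta>0$. Start from $w^0=0$ and $\lambda^0=\ell$, and take

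$$b^0=-\ell,\qquad b^1=-1-\delta,\qquad b^{1+j}=-\frac{j\eta}m\quad(1\le j\le m),\qquad b^{m+2}=1,\qquad b^{m+3}=0.$$

Then $w^1=1$, $\nu^1=\ell-\delta$, $\lambda^1=\ell$ and $w^2=1+\delta/\ell$.

Let $\delta\to0$. Then $\lambda^2=\ell(g^2+\delta)/\delta\to\infty$. The numbers $1+b^k$ are positive and strictly decreasing for $2\le k\le m+1$. By (3.1) and induction, $\lambda^k\to\infty$ and $w^{k+1}\to1$ for these $k$. Next, $g^{m+2}\to2$ while $g^{m+1}\to1-\eta$. So $\nu^{m+2}<0$ and $\lambda^{m+2}=\ell$ for small $\delta$, and $w^{m+3}\to-\kappa$.

The residual changes sign at time $m+3$. Lemma 3.1(a) gives $w^{m+4}=-\tau$ with $\tau\in(0,1)$. Now take

$$b^{m+4}=\tau,\qquad b^{m+5}=(1-\ell)\tau,\qquad b^{m+6}=0.$$

Then $g^{m+4}=0$, $w^{m+5}=-\tau$ and $w^{m+6}=0$, so the system is again at rest.

For a fixed small $\delta$, we obtain a *pulse* on the times $0,\dots,m+6$, with its *peak* at time $m+3$. It has the following properties.

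- At the peak, $w^{m+3}\le-(\kappa-\eta)$. Also $w^k\ge0$ before the peak and $w^k\le0$ after it.
- All inputs satisfy $|b^k|\le1+\eta$. Inputs at most $m$ time steps apart differ by at most $1+\eta$.

Multiplying all $w^k$ and $b^k$ by a nonzero constant gives another trajectory.

(2) *A periodic system.* Choose $J$ with $\rho^J\ge2$. Put $m_0=1$, $m_{j+1}=2m_j+7$ and $N=2m_{J+1}$. Times are now taken modulo $N$, with the cyclic distance.

For each $j\in\{0,\dots,J\}$ and each ordered pair of times $(a,a')$ at distance at least $m_{j+1}$, introduce one coordinate of *level* $j$. It performs two pulses with $m=m_j$. One is multiplied by $\rho^j$ and peaks at $a$. The other is multiplied by $-\rho^j$ and peaks at $a'$. At all other times the coordinate rests.

The two pulses are more than $m_j$ time steps apart. Let $z^k$ and $b^k$ be the vectors of all states and inputs. For a coordinate $i$ of level $j$,

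$$|b_i^k-b_i^{k'}|\le\begin{cases}(1+\eta)\rho^j&\text{if }\operatorname{dist}(k,k')\le m_j,\\ 2(1+\eta)\rho^j&\text{in all cases.}\end{cases} \tag{5.1}$$

(3) *The Lipschitz condition.* We claim that

$$|b_i^k-b_i^{k'}|\le c\|z^k-z^{k'}\|_\infty\quad\text{for all } i,k,k'. \tag{5.2}$$

For distinct times, we may assume $k-N/2\le k'<k$. The coordinate of level $J$ with pair $(k,k-N/2)$ is nonnegative at time $k'$. At time $k$ it is at most $-(\kappa-\eta)\rho^J$. Hence

$$c\|z^k-z^{k'}\|_\infty\ge(1+\eta)\rho^{J+1}.$$

By (5.1), this proves (5.2) when $j=0$ or $\operatorname{dist}(k,k')\le m_j$. In the remaining case there is a coordinate of level $j-1$ with pair $(k,k')$. It gives

$$c\|z^k-z^{k'}\|_\infty\ge2c(\kappa-\eta)\rho^{j-1}=2(1+\eta)\rho^j,$$

and (5.2) follows again.

Finally, use McShane's extension [16]:

$$C_i(z)=\min_k\big\{b_i^k+c\|z-z^k\|_\infty\big\}.$$

This map is piecewise linear and has Lipschitz constant at most $c$. By (5.2), $C(z^k)=b^k$. If $u$ exceeds $1$ and the finitely many $\lambda_i^k$, then $\{z^k\}$ is an orbit of Algorithm 3.1. □

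The next example shows that the threshold $2c$ in Theorem 4.2 is optimal within a factor of two, for every $p$.

**Example 5.1.** Let $P$ be the cyclic shift on $\mathbb R^3$, with $Pe_1=e_2$. Take $F(z)=dz-cPz$ and $0<\ell\le c<d=u$. Use the clipping rule with $z^0=e_1$ and $\lambda^0=(d,\ell,\ell)^T$. Then $z^1=(c/\ell)e_2$, $\lambda_2^1=d$ and $\lambda_3^1=\ell$. The value of $\lambda_1^1$ is irrelevant because $g_1^1=0$. By induction, $z^k=(c/\ell)^kP^ke_1$, which does not converge.

### 5.2. Divergence with every quotient accepted

The remaining examples do not depend on the replacement rule in Step 3. Let $F(z)=Hz$ with $H$ invertible, and write $\circ$ for the componentwise product. When all quotients are accepted,

$$Hs^k=\lambda^{k+1}\circ s^k,\qquad \lambda^{k+1}\circ s^{k+1}=(\lambda^k-\lambda^{k+1})\circ s^k\qquad(k\ge0). \tag{5.3}$$

Conversely, suppose that (5.3) holds, no $s_i^k$ vanishes, and $\ell_i<\lambda_i^k<u_i$. Starting from $z^0=-H^{-1}(\lambda^0\circ s^0)$, induction gives $g^k=-\lambda^k\circ s^k$, so the algorithm takes exactly these steps. The relations (5.3) are unchanged by the replacement

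$$(s^0,\lambda^0)\ \longmapsto\ \big(2s^0,\ \tfrac12(\lambda^0+\lambda^1)\big). \tag{5.4}$$

This replacement also leaves $z^k$ unchanged for $k\ge1$.

Let $\varphi=(1+\sqrt5)/2$, and let $\mathbf 1$ be the vector of ones.

**Theorem 5.2.** *For every sufficiently small $\epsilon>0$, there is a symmetric positive definite matrix $H_\epsilon=\operatorname{diag}(2,2,1)+O(\epsilon)$ with the following properties whenever $\ell_i\le\epsilon/3$, $u_i\ge3$ and $\lambda^0=\mathbf 1$.*

*(a) For $F(z)=H_\epsilon z$ and a suitable $z^0$, every quotient is accepted and $\|z^k\|_2$ grows like $\rho^k$, where $\rho=\varphi+O(\epsilon)$.*

*(b) For the HLCP with $A=H_\epsilon/2$, $B=A+I$ and $q=H_\epsilon\mathbf 1$, the same divergence occurs for (2.2) from points arbitrarily close to the solution.*

*Proof.* We seek $\rho>1$ and a $3$-periodic sequence $\xi_j$ such that

$$\rho\,\xi_{j+1}(1+\xi_{j+1})=(\xi_j-\xi_{j+1})\,\xi_{j+2}. \tag{5.5}$$

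Put $(\xi_0,\xi_1,\xi_2)=(\epsilon,-1+\epsilon a,-\epsilon b)$. After division by $\epsilon$, (5.5) becomes

$$\begin{aligned}
\rho a(1-\epsilon a)&=b(1+\epsilon-\epsilon a),\\
\rho b(1-\epsilon b)&=1-\epsilon a-\epsilon b,\\
\rho(1+\epsilon)&=(1+b)(1-\epsilon a).
\end{aligned}$$

At $\epsilon=0$, a solution is $(a,b,\rho)=(\varphi^{-2},\varphi^{-1},\varphi)$. The Jacobian determinant with respect to $(a,b,\rho)$ is $\rho(\rho+b)\ne0$ there. The implicit function theorem gives a smooth family of solutions for small $\epsilon$.

Index the coordinates by $i=0,1,2$, and set

$$\omega=\Big(\sum_{j=0}^2\xi_j^{-1}\Big)^{-1}=-\varphi\epsilon+O(\epsilon^2),\qquad H=I+\omega\mathbf 1\mathbf 1^T,$$

$$\lambda_i^k=1+\xi_{i+k},\qquad s_i^k=-\rho^k/\xi_{i+k+1}.$$

Then $(Hs^k)_i=s_i^k-\rho^k=\lambda_i^{k+1}s_i^k$. The second relation in (5.3) is (5.5). The residuals are

$$g_i^k=\rho^k\frac{1+\xi_{i+k}}{\xi_{i+k+1}}.$$

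Since $H^{-1}=I-\frac{\omega}{1+3\omega}\mathbf 1\mathbf 1^T$, the iterates are $z_i^k=\rho^k\zeta_{i+k}$ for a $3$-periodic sequence $\zeta_j$. As $\epsilon\to0$,

$$\zeta_0\to\varphi-1,\qquad\zeta_1\to1,\qquad\epsilon\zeta_2\to1.$$

In particular, the iterates are positive for small $\epsilon$.

Now apply (5.4), and let $\Lambda$ be the diagonal matrix formed from the new $\lambda^0$. Then $\Lambda=\operatorname{diag}(\frac12,\frac12,1)+O(\epsilon)$. The substitution

$$H\mapsto H_\epsilon:=\Lambda^{-1/2}H\Lambda^{-1/2},\qquad s^k\mapsto\Lambda^{1/2}s^k,\qquad\lambda^k\mapsto\Lambda^{-1}\lambda^k$$

preserves (5.3) and makes $\lambda^0=\mathbf 1$. Since $\varphi^{-2}>1/3$, all quotients lie in $(\epsilon/3,3)$ for small $\epsilon$. This proves (a), with $z^k>0$ for $k\ge1$.

In (b), the left side of (2.2) equals $H_\epsilon(z-\mathbf 1)$ for $z\ge0$. For every sufficiently small $t>0$, the sequence $\mathbf 1+tz^k$ stays positive. It is therefore an orbit for (2.2). □

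The HLCP in (b) satisfies the monotonicity hypothesis of [14], since $(B-A)^{-1}A=A$ is positive definite. The scalar Barzilai–Borwein method converges on the quadratic in (a) from every starting point [5].

Theorem 5.2 concerns particular starting points. In two dimensions, a conserved quantity gives an open set of divergent initial data. The argument is the one familiar from the integrable maps of Quispel et al. [17].

**Theorem 5.3.** *Let $1/3<c<1/\sqrt8$ and*

$$H=\begin{pmatrix}1&c\\-c&1\end{pmatrix}.$$

*Define $\beta_0$, $t$ and $\mu$ by*

$$\sinh\beta_0=\frac{1-\sqrt{1-8c^2}}{4c},\qquad t=e^{2\beta_0},\qquad\mu=\frac{1+t}{1+t^2}.$$

*If $\ell_i<\mu$ and $u_i>t\mu$, then Algorithm 3.1 for $F(z)=Hz$ diverges geometrically on a nonempty open set of data $(z^0,\lambda^0)$, with every quotient accepted. This set contains data with $\lambda_1^0=\lambda_2^0$.*

*Proof.* Put $\xi_k=c\,s_2^{k-1}/s_1^{k-1}$. As long as the steps have no zero entry, (5.3) gives, for $k\ge1$,

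$$\lambda^k=(1+\xi_k,\ 1-c^2/\xi_k)^T,\qquad \xi_k\xi_{k+2}=c^2\lambda_1^{k+1}/\lambda_2^{k+1}. \tag{5.6}$$

Define the antisymmetric function

$$L(\xi,\xi')=(1+\xi)(1-c^2/\xi')-(1+\xi')(1-c^2/\xi).$$

Up to a term independent of $\xi$, we have $L(\xi,\xi_{k+1})=\lambda_2^{k+1}\xi+c^2\lambda_1^{k+1}/\xi$. By (5.6), this takes the same value at $\xi_k$ and $\xi_{k+2}$. Hence

$$L(\xi_{k+1},\xi_{k+2})=-L(\xi_k,\xi_{k+1}).$$

The two-step map $\Psi:(\xi_k,\xi_{k+1})\mapsto(\xi_{k+2},\xi_{k+3})$ therefore preserves $L$.

In the coordinates $\xi=-ce^{\alpha+\beta}$ and $\xi'=ce^{\alpha-\beta}$,

$$L=-4c\cosh\alpha\cosh\beta+2c^2\sinh2\beta.$$

For each $\beta$, this has a strict maximum at $\alpha=0$. On that line, its derivative in $\beta$ is $4c(2c\sinh^2\beta-\sinh\beta+c)$, which changes from positive to negative at $\beta_0$. Thus $(0,\beta_0)$ is a strict local maximum of $L$.

Since $c=\sinh\beta_0/\cosh2\beta_0$, the two spectral vectors at this point are $(\mu,t\mu)^T$ and $(t\mu,\mu)^T$. By (5.6), the point is fixed by $\Psi$. Because $\Psi$ is continuous there and preserves $L$, the local superlevel sets of $L$ give arbitrarily small forward invariant neighborhoods.

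At the fixed point, (5.3) multiplies each component of the step, over two iterations, by

$$(t-1)(t^{-1}-1)=-4\sinh^2\beta_0.$$

The condition $c>1/3$ gives $\sinh\beta_0>1/2$. So on a small invariant neighborhood all quotients are accepted, and the two-step factors have modulus bounded below by a constant greater than $1$. The steps grow geometrically, and so do the residuals and iterates.

The data $s^0=(1,-e^{\beta_0})^T$ and $\lambda^0=(t\mu,\mu)^T$ put $(\xi_1,\xi_2)$ at the fixed point. So do the data obtained from them by (5.4), for which $\lambda_1^0=\lambda_2^0$. Since $(\xi_1,\xi_2)$ depends continuously on nearby data, the proof is complete. □

**Remark 5.1.** As $c\downarrow1/3$, we have $\mu\to(5-\sqrt5)/6\approx0.461$, while the harmonic mean of $c$ and $1$ tends to $0.5$. For this coupling, the threshold in Theorem 4.1 cannot be lowered by more than $8\%$, even for linear equations in two variables and whatever replacement rule is used.

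## 6. Conclusions

We have determined how large the lower safeguard must be for the multivariate spectral gradient method to converge without line search on diagonally dominant Lipschitz equations. When the safeguard interval contains the diagonal slope and (U) holds, the harmonic mean of the slope and the coupling strength is a sufficient threshold. It is sharp over this class when the upper safeguard is large. Clipping the quotients also gives convergence in every $p$-norm when $\ell>2c$, and iteration bounds that are polylogarithmic in $u/\ell$. These results apply to the modulus equations of the HLCP under the conditions of Corollary 4.1.

We have not decided the case of equality at the harmonic mean, or found the best constant for $p<\infty$. The map in Theorem 5.1 is a general piecewise linear map, so the exact threshold within the narrower class (2.1) also remains open.

## References

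1. M. C. Ferris, J. S. Pang, Engineering and economic applications of complementarity problems, *SIAM Rev.*, **39** (1997), 669–713.
2. F. Mezzadri, E. Galligani, Modulus-based matrix splitting methods for horizontal linear complementarity problems, *Numer. Algor.*, **83** (2020), 201–219.
3. H. Wang, Y. Xia, A line-search-free coordinate proximal predictor-corrector method for monotone absolute value equations, 2026, arXiv:2608.24346.
4. J. Barzilai, J. M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.*, **8** (1988), 141–148.
5. M. Raydan, On the Barzilai and Borwein choice of steplength for the gradient method, *IMA J. Numer. Anal.*, **13** (1993), 321–326.
6. Y. H. Dai, L. Z. Liao, R-linear convergence of the Barzilai and Borwein gradient method, *IMA J. Numer. Anal.*, **22** (2002), 1–10.
7. S. Yang, Y. X. Yuan, R-linear convergence of Barzilai–Borwein methods on strictly convex quadratics via closed-cone homogeneous dynamics, 2026, arXiv:2609.12100.
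8. D. Li, X. Jiang, M. Hong, Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$, 2026, arXiv:2607.21579.
9. O. Burdakov, Y. H. Dai, N. Huang, Stabilized Barzilai–Borwein method, *J. Comput. Math.*, **37** (2019), 916–936.
10. L. Han, G. H. Yu, L. T. Guan, Multivariate spectral gradient method for unconstrained optimization, *Appl. Math. Comput.*, **201** (2008), 621–630.
11. J. H. Wegstein, Accelerating convergence of iterative processes, *Commun. ACM*, **1**(6) (1958), 9–13.
12. G. H. Yu, S. Z. Niu, J. H. Ma, Multivariate spectral gradient projection method for nonlinear monotone equations with convex constraints, *J. Ind. Manag. Optim.*, **9** (2013), 117–129.
13. Z. S. Yu, L. Li, Y. Yuan, A modified multivariate spectral gradient algorithm for solving absolute value equations, *Appl. Math. Lett.*, **121** (2021), 107461.
14. T. Lin, H. Zhang, C. Xie, A modulus-based modified multivariate spectral gradient projection method for solving the horizontal linear complementarity problem, *AIMS Math.*, **10** (2025), 3251–3268.
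15. D. Chazan, W. Miranker, Chaotic relaxation, *Linear Algebra Appl.*, **2** (1969), 199–222.
16. E. J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.*, **40** (1934), 837–842.
17. G. R. W. Quispel, J. A. G. Roberts, C. J. Thompson, Integrable mappings and soliton equations, *Phys. Lett. A*, **126** (1988), 419–421.
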